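# A Short Proof of Asymptotic Normality for Recurrent Event Analysis with Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Meng, Tang, Xu and Zhu (2025). The theorem concerns recurrent events whose conditional mean solves an ordinary differential equation (ODE) with two unknown functions. When smooth least favorable directions exist and the information matrix is non-singular, it states that the sieve maximum pseudo-likelihood estimator of the regression coefficients is asymptotically normal, and efficient for Poisson data. We cover the entire original range of smoothness and knot exponents. The spline sieve carries uniform bounds on the functions and their derivatives, which are implicit in the original formulation and are made explicit here. The proof uses Bernstein's inequality on a single finite net, an elementary inequality for additive functions, and a first-order expansion of the ODE. It needs no bracketing entropy, no second derivatives of the pseudo-likelihood, and no general M-theorem. Two of the original conditions are dropped, and any finite exponential moment of the event count suffices.

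**Keywords:** Recurrent events; Ordinary differential equation; Bundled parameters; Sieve estimation; Semi-parametric efficiency.

## 1 Introduction

In many medical and industrial studies, a subject can experience the same event several times before follow-up ends. The usual aim is to measure the effect of covariates on the number of events, preferably without specifying how the events of one subject depend on each other.

Standard tools include the Cox-type model (Andersen and Gill, 1982; Lin et al., 2000), the accelerated mean model (Lin et al., 1998), and transformation models (Zeng and Lin, 2006). Following the treatment of survival data by Tang et al. (2023), Meng et al. (2025) obtained the mean functions of these models from one ODE. They estimated its parameters by maximizing a Poisson pseudo-likelihood over a spline sieve. Their main result, Theorem 3 of their paper, is the asymptotic normality of the estimated regression coefficients.

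The difficulty is that the parameters are bundled: one unknown function is evaluated at the solution of the ODE, which depends on all the parameters. Ding and Nan (2011), extending Wellner and Zhang (2007), proved an M-theorem for bundled parameters. Its six hypotheses include stochastic equicontinuity and an expansion in second functional derivatives. Tang et al. (2023) generalized it to ODE models and obtained the required rate from Shen and Wong (1994). Because event counts are unbounded, Meng et al. (2025) needed a further M-theorem, together with maximal inequalities in the Bernstein norm and the consistency theory of Chen (2007). Lee et al. (2025) simplify sieve efficiency proofs through contiguity, but their approach requires a genuine likelihood, which a model for the mean does not supply.

We give a direct proof in three steps.

1. One deviation inequality controls both the pseudo-likelihood and its gradient. The assumptions on the knots are strict inequalities between exponents, so logarithmic losses are harmless. Truncation and a union bound therefore suffice.

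2. Let $\delta$ be the $L_2$ error of the fitted log-rate. The error of the fitted mean is an integral of the error of the rate, so the fitted mean can be replaced by the true mean at a cost of order $\delta$. This removes the bundling and leaves an additive function, whose components we separate by a dilation argument. The ODE can then be linearized with error $O(\delta^{3/2})$, and $\delta=o_p(n^{-1/3})$.

3. We move the estimator toward two fixed points of the sieve, placed on either side of the truth along the least favorable direction. Neither move can increase the objective function. The two resulting inequalities give the asymptotic expansion.

The perturbation in the third step is adapted from Shen (1997). The sensitivity equation of the ODE is used as in Tang et al. (2023), and the conditional variance step follows Wellner and Zhang (2007). The net argument and the Landau–Kolmogorov interpolation behind the exponent $3/2$ are classical. Our separation inequality plays the role of the one for additive regression in Stone (1985), whose assumption of a positive density on a product set fails here. It replaces the non-collinearity condition of Meng et al. (2025).

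Section 2 describes the model and Section 3 the estimator, including the uniform bounds on the sieve. Section 4 states the results, and Section 5 concludes. Complete proofs are in the Appendix. Our comparisons refer to the main text of Meng et al. (2025); we have not seen their supplement and use none of its results.

## 2 Model Setup

Let $N(t)$ count the events in $[0,t]$, and let $X=(X_1,Z^T)^T\in\mathcal X\subset\mathbf R^{d+1}$ be the covariates. The censoring time $C$ is independent of $N$ given $X$. Observation stops at time $\tau$, so we replace $C$ by $\min(C,\tau)$.

For $\theta=(\beta,\gamma,g)$ with $\beta\in\mathbf R^d$, define the mean $\mu_\theta$ and the log-rate $\psi_\theta$ by

$$
\partial_t\mu_\theta=e^{\psi_\theta},\qquad \mu_\theta(0,x)=0,\qquad 
\psi_\theta(t,x)=x_1+z^T\beta+\gamma(t)+g(\mu_\theta(t,x)).\tag{1}
$$

For identifiability, the coefficient of $x_1$ is one and $\gamma(t_0)=0$ at a fixed time $t_0$. The model states that the conditional mean of $N(t)$ given $X=x$ is $\mu_{\theta_0}(t,x)$. We abbreviate the subscript $\theta_0$ to $0$, and put $V=X_1+Z^T\beta_0$ and $\bar\mu=\sup_x\mu_0(\tau,x)$.

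Write $P$ for expectation and $P_n$ for the average over $n$ independent subjects. For functions of $(t,x)$, let

$$
\langle f,h\rangle=P\int_0^C fh\,d\mu_0,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\langle |f|,1\rangle .
$$

The model and the independence of censoring give, for bounded $f$,

$$
P\int_0^C f\,dN=\langle f,1\rangle .\tag{2}
$$

## 3 Sieve Maximum Pseudo-Likelihood Estimation

The estimator $\hat\theta_n=(\hat\beta_n,\hat\gamma_n,\hat g_n)$ is any maximizer over a sieve $\Theta_n$ of

$$
\ell_n(\theta)=P_n\Big\{\int_0^C\psi_\theta\,dN-\int_0^C e^{\psi_\theta}\,dt\Big\}.\tag{3}
$$

This is the log-likelihood when $N$ is a non-homogeneous Poisson process (NHPP) given $X$. We assume this only in the statement about efficiency.

### 3.1 Sieve Spaces

Let $p_1\ge2$ and $p_2\ge3$ be the smoothness indices of $\gamma_0$ and $g_0$, and let $\nu_1,\nu_2\in(0,1/2)$. We take $\gamma$ to be a spline of order $\lceil p_1\rceil$ on $[0,\tau]$, and $g$ a spline of order $\lceil p_2\rceil$ on $[0,\bar\mu]$. The $i$-th spline space has $O(n^{\nu_i})$ simple knots, with largest spacing $O(n^{-\nu_i})$.

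Fix a compact set $\mathcal B\subset\mathbf R^d$ and integers $0\le J_1<p_1$ and $2\le J_2<p_2$. The sieve $\Theta_n$ consists of all such $(\beta,\gamma,g)$ with

$$
\beta\in\mathcal B,\qquad \gamma(t_0)=0,\qquad 
\max_{0\le j\le J_1}\|\gamma^{(j)}\|_\infty\le M,\qquad 
\max_{0\le j\le J_2}\|g^{(j)}\|_\infty\le M .\tag{4}
$$

Here $M$ is any constant for which $\gamma_0$ and $g_0$ satisfy the inequalities strictly.

The bounds (4) are our reading of the inclusion $\Theta_n\subset\Theta$ in Meng et al. (2025). Their definition of the sieve displays no bounds. However, they place it inside classes with bounded derivatives of all orders $j<p_i$, and their hypotheses involve finite constants $M_\gamma,M_\zeta,M_{\zeta_\beta},M_{\zeta_\gamma}$ attached to $\gamma$, to $\zeta=g(\mu_\theta)$, and to derivatives of $\zeta$. Some restriction is necessary, because (3) is unbounded on the full spline spaces (Section A.5).

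The choice $J_i=\lceil p_i\rceil-1$ imposes all the derivative bounds of those classes. Their remaining Hölder condition would reduce the splines to polynomials, since the top derivative of a spline is a step function. Our results cover this choice and every weaker one down to $(J_1,J_2)=(0,2)$. The bounds may be active at $\hat\theta_n$.

A trial solution of (1) may exceed $\bar\mu$, so $g$ must be continued to $[0,\infty)$. Any fixed linear $C^1$ continuation will do, provided it increases $\max_{j\le2}\|g^{(j)}\|_\infty$ by at most a constant factor. For definiteness, use the tangent line at $\bar\mu$ multiplied by a smooth cutoff equal to one near $\bar\mu$.

### 3.2 Gradient of the Objective Function

Differentiate (1) in a direction $k=(b,v,w)$. The derivative $a=\psi'_\theta[k]$ satisfies

$$
a=f+g'(\mu_\theta)\int_0^t a\,d\mu_\theta\tag{5}
$$

with $f=z^Tb+v+w(\mu_\theta)$. For any integrable $f$, the integrating factor $e^{-g(\mu_\theta)}$ shows that the unique solution of (5) is

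$$
T_\theta f=f+g'(\mu_\theta)e^{g(\mu_\theta)}\int_0^t f\,e^{-g(\mu_\theta)}\,d\mu_\theta .\tag{6}
$$

Hence

$$
\psi'_\theta[k]=T_\theta\{z^Tb+v+w(\mu_\theta)\},\qquad 
\ell_n'(\theta)[k]=P_n\int_0^C\psi'_\theta[k]\,(dN-d\mu_\theta).\tag{7}
$$

## 4 Asymptotic Results

For $p=k+m$, with $k$ an integer and $m\in(0,1]$, let $S^p$ be the class of functions with bounded derivatives up to order $k$ and an $m$-Hölder $k$-th derivative. We keep the numbering of the conditions in Meng et al. (2025). A prime marks a condition that we have weakened.

- **(C1)** $\beta_0$ lies in the interior of $\mathcal B$.
- **(C2′)** $\mathcal X$ is compact, $V$ has a Lebesgue density, and $P\{\operatorname{Var}(Z\mid V)\}$ is non-singular.
- **(C3)** $\Pr(C=\tau\mid X)\ge\delta_0$ almost surely, for some $\delta_0>0$.
- **(C4)** $\gamma_0\in S^{p_1}([0,\tau])$ with $\gamma_0(t_0)=0$, and $g_0\in S^{p_2}([0,\bar\mu+\delta_1])$, where $p_1\ge2$, $p_2\ge3$ and $\delta_1>0$.
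- **(C7′)** $Pe^{\omega_0N(\tau)}<\infty$ for some $\omega_0>0$.

The original (C2) gives $X$ a density on a compact set. Then $(V,Z)$ has a density, so no nonzero linear combination of $Z$ is a function of $V$, and (C2′) follows. In (C3), we identify their truncation time with the endpoint $\tau$ of the interval on which their parameters and metric are defined. The original (C7) implies (C7′), and we require no lower bound on $\omega_0$. Their conditions (C5) and (C6) are not assumed.

Throughout, constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on $\theta\in\Theta_n$. Put

$$
\rho=\min\Big\{p_1\nu_1,\ p_2\nu_2,\ \frac{1-\max(\nu_1,\nu_2)}2\Big\},\qquad r_n=n^{-\rho}\log n .
$$

We first record the preliminary rate that the main proof needs.

**Theorem 1 (Consistency and convergence rate).** *Let the sieve be as in Section 3.1, and suppose (C1), (C2′), (C3), (C4) and (C7′) hold. Then, with probability tending to one,*

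$$
\|\psi_{\hat\theta_n}-\psi_0\|+|\hat\beta_n-\beta_0|\lesssim r_n .
$$

Theorem 2 of Meng et al. (2025) states a rate without the logarithm, in a metric that measures the two functions separately. We neither use nor reprove that statement.

Asymptotic normality requires their two remaining conditions.

- **(C8)** There are $d$-vectors $\mathbf v^*$ and $\mathbf w^*$ of functions in $S^2$, with $\mathbf v^*(t_0)=0$, such that
$$
\mathbf A^*=T_0\{z-\mathbf v^*-\mathbf w^*(\mu_0)\}
$$
satisfies $\langle\mathbf A^*,T_0v\rangle=\langle\mathbf A^*,T_0\{w(\mu_0)\}\rangle=0$ for all $v\in S^{p_1}$ with $v(t_0)=0$ and all $w\in S^{p_2}$.
- **(C9)** The matrix $A=\langle\mathbf A^*,\mathbf A^{*T}\rangle$ is non-singular.

Define

$$
\Xi^*=\int_0^C\mathbf A^*\,(dN-d\mu_0),\qquad B=P(\Xi^*\Xi^{*T}).
$$

By (7), $\Xi^*$ is the score for $\beta$ minus the nuisance scores in the directions $\mathbf v^*$ and $\mathbf w^*$, as in the original theorem. Expanding $\mathbf A^*$ by (6) gives the formula in the original (C8), except that the two unintegrated terms $\mathbf v^*$ and $\mathbf w^*$ are printed there with plus signs. Their definition of $\Xi^*$ requires the minus signs used here.

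**Theorem 2 (Asymptotic normality of $\hat\beta_n$; Theorem 3 of Meng et al., 2025).** *Suppose the conditions of Theorem 1 and (C8)–(C9) hold, and*

$$
\begin{gathered}
\max\Big\{\frac1{2(2+p_1)},\ \frac1{2p_1}-\frac{\nu_2}{p_1}\Big\}<\nu_1<\frac1{2p_1},\\
\max\Big\{\frac1{2(1+p_2)},\ \frac1{2(p_2-1)}-\frac{2\nu_1}{p_2-1}\Big\}<\nu_2<\frac1{2p_2},\\
2\min\{2\nu_1,\nu_2\}>\max\{\nu_1,\nu_2\}.
\end{gathered}\tag{8}
$$

*Then*

$$
\sqrt n(\hat\beta_n-\beta_0)=\sqrt n\,A^{-1}P_n\Xi^*+o_p(1)\ \to_d\ N(0,A^{-1}BA^{-T}).
$$

*If $N$ is an NHPP given $X$, then $B=A$ and $A^{-1}$ is the semi-parametric efficiency bound.*

Dispensing with (C6) also resolves an ambiguity. That condition bounds the squared cosine of the angle between $T_0v$ and $T_0\{w(\mu_0)\}$ by a constant $\eta_2<1$. It cannot hold with one constant for all pairs. Indeed, take $w\equiv1$ and smooth $v_m\to1$ in $L_2$ with $v_m(t_0)=0$; then $T_0v_m\to T_01\ne0$. Lemma 2 below proves the separation that does hold, which is separation up to an additive constant.

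## 5 Conclusion

We have derived the limit law of the sieve estimator from its first-order optimality condition and three elementary lemmas. The bundling of the parameters is handled by measuring errors through the log-rate. The unbounded event counts cost only a logarithm. For asymptotic normality, the event process enters only through the mean identity (2) and one exponential moment, so Gamma frailty models are covered for every frailty variance. The uniform bounds on $g'$ and $g''$ are used in the proof, and we make no claim for sieves without them.

## Appendix: Proofs

### A.1 Preliminaries

Write $\Delta_\theta=\psi_\theta-\psi_0$, so that $d\mu_\theta=e^{\Delta_\theta}d\mu_0$. By (4), the functions $\psi_\theta$ are uniformly bounded. By (C3), $\|\cdot\|$ and $\|\cdot\|_1$ are equivalent to the $L_2$ and $L_1$ norms for $dt\,dF_X$ on $[0,\tau]\times\mathcal X$, where $F_X$ is the law of $X$. Formula (6) gives $|T_\theta f|\lesssim|f|+\int_0^\tau|f|\,dt$. Thus $T_\theta$ is uniformly bounded in both norms and in the supremum norm.

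**Dependence on the parameter.** For $\theta\in\Theta_n$ and $\tilde\theta\in\Theta_n\cup\{\theta_0\}$,

$$
\psi_\theta-\psi_{\tilde\theta}
=\big\{z^T(\beta-\tilde\beta)+(\gamma-\tilde\gamma)+(g-\tilde g)(\mu_{\tilde\theta})\big\}
+\big\{g(\mu_\theta)-g(\mu_{\tilde\theta})\big\}.\tag{9}
$$

The second bracket is $O(|\mu_\theta-\mu_{\tilde\theta}|)=O(\int_0^t|\psi_\theta-\psi_{\tilde\theta}|\,ds)$. By Gronwall's inequality, $\|\psi_\theta-\psi_{\tilde\theta}\|_\infty$ and $\|\mu_\theta-\mu_{\tilde\theta}\|_\infty$ are at most a constant times the supremum norm of the first bracket.

Let $|\theta|_*=|\beta|+\|\gamma\|_\infty+\|g\|_\infty+\|g'\|_\infty$. Call a nonrandom family $(f_\theta)_{\theta\in\Theta_n}$ *regular* if

$$
\|f_\theta\|_\infty\lesssim1,\qquad \|f_\theta-f_{\tilde\theta}\|_\infty\lesssim|\theta-\tilde\theta|_* .
$$

We have shown that $\Delta_\theta$ and $\mu_\theta$ are regular. By (4), so are $g(\mu_\theta)$ and $g'(\mu_\theta)$. Sums, products, exponentials and integration in $t$ preserve regularity.

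**Spline approximation.** We use the following standard fact (Schumaker, 2007, Section 6.4). Consider splines of order $m$ with largest knot spacing $O(n^{-\nu})$. For $f\in S^\sigma$ with $\sigma\le m$, there is such a spline $f_n$ with

$$
\|(f_n-f)^{(j)}\|_\infty\lesssim n^{(j-\sigma)\nu}\quad(0\le j<\sigma),\qquad 
\|f_n^{(j)}\|_\infty\lesssim n^{(j-\sigma)\nu}\quad(\sigma\le j<m).
$$

No condition on the mesh ratio is needed, because one may first discard knots until all spacings are of order $n^{-\nu}$.

Fix a coordinate $l\le d$, with unit vector $e_l$. Apply this fact to $\gamma_0,g_0,v_l^*,w_l^*$ to obtain $\gamma_n,g_n,v_n,w_n$, subtracting constants so that $\gamma_n(t_0)=v_n(t_0)=0$. Put

$$
\theta_n=(\beta_0,\gamma_n,g_n),\qquad k_n=(e_l,-v_n,-w_n).
$$

Then $|k_n|_*\lesssim1$, and (9) and (7) give

$$
\|\Delta_{\theta_n}\|_\infty\lesssim r_n,\qquad 
\|\psi_0'[k_n]-A_l^*\|_\infty\lesssim s_n:=n^{-2\min(\nu_1,\nu_2)} .\tag{10}
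$$

Since $J_i<p_i$, the point $\theta_n$ satisfies the bounds in (4) with a fixed margin for large $n$. The derivatives of $v_n$ and $w_n$ that enter those bounds are $O(n^{\max_i(p_i-2)\nu_i})$. Hence, for large $n$,

$$
\theta_n\in\Theta_n,\qquad \theta_n\pm\varepsilon_nk_n\in\Theta_n,\qquad\text{for some }\varepsilon_n\asymp n^{-\max_i(p_i-2)\nu_i}.\tag{11}
$$

By (6) and (7), the families $\psi'_\theta[k_n]$ and $\psi'_\theta[\theta_n-\theta]$ are regular. Only the statements involving $k_n$ require (C8).

### A.2 Three Lemmas

**Lemma 1 (Deviation).** *Let $f_\theta$ and $h_\theta$ be regular, and let $\xi_\theta=\int_0^Cf_\theta\,dN+\int_0^Ch_\theta\,d\mu_0$. With probability tending to one, for all $\theta\in\Theta_n$,*

$$
\big|P_n\xi_\theta-\langle f_\theta+h_\theta,1\rangle\big|\lesssim r_n(\|f_\theta\|+\|h_\theta\|)+r_n^2 .
$$

*Proof.* By (2), $P\xi_\theta=\langle f_\theta+h_\theta,1\rangle$. Let $\bar\xi_\theta=\xi_\theta\mathbf 1\{N(\tau)\le4\omega_0^{-1}\log n\}$. By (C7′), the indicator vanishes with probability $O(n^{-4})$. So truncation changes no observation with probability tending to one, and by the Cauchy–Schwarz inequality it changes $P\xi_\theta$ by $O(n^{-2})$. Since $(\int_0^Cf\,dN)^2\le N(\tau)\int_0^Cf^2\,dN$, we have

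$$
|\bar\xi_\theta|\lesssim\log n,\qquad P\bar\xi_\theta^{\,2}\lesssim(\|f_\theta\|+\|h_\theta\|)^2\log n .
$$

Bernstein's inequality (Boucheron et al., 2013, Section 2.8) states that if $|\xi|\le K$, then with probability at least $1-2e^{-y}$,

$$
|(P_n-P)\xi|\le(2yP\xi^2/n)^{1/2}+Ky/n .
$$

The set $\Theta_n$ is $|\cdot|_*$-bounded in a space of dimension $O(n^{\max(\nu_1,\nu_2)})$. By comparison of volumes, it has a $1/n$-net $\mathcal N$ with $\log|\mathcal N|\lesssim n^{\max(\nu_1,\nu_2)}\log n$. Take $y=\log(n|\mathcal N|)$, so that $(y\log n)/n\lesssim r_n^2$. A union bound proves the claim on $\mathcal N$. Passing from $\theta$ to a nearest point of $\mathcal N$ changes both sides by $O(n^{-1}\log n)=O(r_n^2)$. ∎

**Lemma 2 (Separation).** *Let $E(t,x)=z^Tb+v(t)+w(\mu_0(t,x))$, where $v$ and $w$ are bounded and measurable. There is a number $c$ such that*

$$
|b|+\|v-c\|+\|w(\mu_0)+c\|\lesssim\|E\| ,
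$$

*with an implied constant independent of $(b,v,w)$.*

*Proof.* Let $R(t)=\int_0^te^{\gamma_0}$. Separating variables in (1) gives $\mu_0=G(e^VR(t))$, where $G$ is the inverse of $u\mapsto\int_0^ue^{-g_0}$. For fixed $t$, therefore, $E-Z^Tb$ is a function of $V$. So $P\{E(t,X)^2\}\ge P\{\operatorname{Var}(Z^Tb\mid V)\}\gtrsim|b|^2$. Integrating in $t$ gives $|b|\lesssim\|E\|$, and hence $\|v+w(\mu_0)\|\lesssim\|E\|$. It remains to find $c$ with $\|v-c\|\lesssim\|E\|$.

Put $s=R(t)/R(\tau)$, $f(s)=v(t)$, $\phi=w\circ G$ and $Y=R(\tau)e^V$. Both $ds/dt$ and $Y$ are bounded away from zero and infinity, and

$$
P\int_0^1\{f(s)+\phi(Ys)\}^2\,ds\lesssim\|E\|^2 .
$$

Let $\tilde Y$ be an independent copy of $Y$, and let $\Lambda=Y/\tilde Y$. On the event $\Lambda\le1$,

$$
f(s)-f(\Lambda s)=\{f(s)+\phi(Ys)\}-\{f(\Lambda s)+\phi(\tilde Y\Lambda s)\}.
$$

On this event, each bracket has integrated mean square $O(\|E\|^2)$. For the second bracket, substitute $s'=\Lambda s$ and use that $\Lambda$ is bounded below.

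If $\pi$ is the density of $V$, the density of $\log\Lambda$ dominates the autocorrelation of $\min(\pi,1)\in L_2$. That autocorrelation is continuous and positive at zero. Thus $\Lambda$ has density bounded below on some interval $[\kappa,1]$ with $0<\kappa<1$, and

$$
\int_\kappa^1\int_0^1\{f(s)-f(\lambda s)\}^2\,ds\,d\lambda\lesssim\|E\|^2 .\tag{12}
$$

Let $c$ be the average of $f$ on $[\kappa,1]$, and replace $f$ by $f-c$. Substituting $s'=\lambda s$ and using (12), we get

$$
\int_\kappa^1f^2=\frac1{1-\kappa}\iint_{\kappa\le s'\le s\le1}\{f(s)-f(s')\}^2\,ds'\,ds\lesssim\|E\|^2 .
$$

By (12) again, some $\lambda\in[\kappa,(1+\kappa)/2]$ satisfies $\|f-f(\lambda\,\cdot)\|_{L_2[0,1]}\lesssim\|E\|$. For this $\lambda$,

$$
\lambda^{-1/2}\|f\|_{L_2[0,\lambda]}=\|f(\lambda\,\cdot)\|_{L_2[0,1]}
\le\|f\|_{L_2[0,1]}+O(\|E\|)\le\|f\|_{L_2[0,\lambda]}+O(\|E\|).
$$

Since $\lambda^{-1/2}-1$ is bounded away from zero, $\|f\|_{L_2[0,\lambda]}\lesssim\|E\|$. The intervals $[0,\lambda]$ and $[\kappa,1]$ cover $[0,1]$, so $\|v-c\|\lesssim\|E\|$. ∎

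**Lemma 3 (Linearization).** *For $\theta\in\Theta_n$, put $(b,v,w)=\theta-\theta_0$, $E=z^Tb+v+w(\mu_0)$ and $\delta=\|\Delta_\theta\|$. Then:*

*(i) $\|\mu_\theta-\mu_0\|+\|E\|+|b|\lesssim\delta$;*

*(ii) $\|\Delta_\theta-T_0E\|_1\lesssim\delta^{3/2}$;*

*(iii) $\|\psi'_\theta[k]-\psi'_0[k]\|\lesssim\delta^{1/2}$ whenever $|k|_*\lesssim1$.*

*Proof.* Write $\Delta=\Delta_\theta$ and $D(x)=\{\int_0^\tau\Delta(t,x)^2dt\}^{1/2}$, so that $\|D\|\lesssim\delta\lesssim1$. We have

$$
\mu_\theta-\mu_0=\int_0^t(e^\Delta-1)\,d\mu_0=\int_0^t\Delta\,d\mu_0+O(D^2)=O(D).\tag{13}
$$

By (9), $\Delta=E+g(\mu_\theta)-g(\mu_0)=E+O(D)$. Lemma 2 now gives (i), together with $\|w(\mu_0)+c\|\lesssim\delta$ for some $c$.

Next we bound $w'$. The intervals $I_x=[0,\mu_0(\tau,x)]$ have lengths bounded below, and $w'$ is uniformly Lipschitz on them. For small $\eta>0$,

$$
w'(u)=\pm\{w(u\pm\eta)-w(u)\}/\eta+O(\eta),
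$$

where we take the upper signs on the left half of $I_x$ and the lower signs on the right half. Hence $\int_{I_x}(w')^2\lesssim\eta^{-2}\int_{I_x}(w+c)^2+\eta^2$. Substituting $u=\mu_0(t,x)$ and averaging over $X$ gives $\|w'(\mu_0)\|\lesssim\delta/\eta+\eta$. Take $\eta$ to be a small multiple of $\delta^{1/2}$, or let $\eta\downarrow0$ if $\delta=0$. Then

$$
Q:=|w'(\mu_0)|+D\quad\text{satisfies}\quad\|Q\|\lesssim\delta^{1/2}.
$$

Taylor's formula, the identity $g'=g_0'+w'$ and (13) give

$$
\Delta=E+g'(\mu_0)(\mu_\theta-\mu_0)+O(D^2)=E+O(QD)+g_0'(\mu_0)\int_0^t\Delta\,d\mu_0 .
$$

This is equation (5) at $\theta_0$, so $\Delta=T_0\{E+O(QD)\}$. Since $\|QD\|_1\le\|Q\|\|D\|\lesssim\delta^{3/2}$, part (ii) follows.

For (iii), let $k=(\tilde b,\tilde v,\tilde w)$. The bounded function $a=\psi'_\theta[k]$ satisfies

$$
a=z^T\tilde b+\tilde v+\tilde w(\mu_\theta)+g'(\mu_\theta)\int_0^tae^\Delta\,d\mu_0 .
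$$

Replacing $\tilde w(\mu_\theta)$, $g'(\mu_\theta)$ and $e^\Delta$ by $\tilde w(\mu_0)$, $g_0'(\mu_0)$ and $1$ changes the right side by $O(Q)$. By (5) at $\theta_0$, we get $a=\psi_0'[k]+T_0\{O(Q)\}$, which proves (iii). ∎

### A.3 Proof of Theorem 1

Apply Lemma 1 with $f_\theta=\Delta_\theta$ and $h_\theta=1-e^{\Delta_\theta}$. With probability tending to one, uniformly on $\Theta_n$,

$$
\ell_n(\theta)-\ell_n(\theta_0)=-\langle e^{\Delta_\theta}-1-\Delta_\theta,1\rangle+O(r_n\|\Delta_\theta\|+r_n^2).
$$

The inner product is $\asymp\|\Delta_\theta\|^2$, because $\Delta_\theta$ is uniformly bounded. Thus $\ell_n(\hat\theta_n)\ge\ell_n(\theta_n)$ and (10) imply

$$
\|\Delta_{\hat\theta_n}\|^2\lesssim r_n\|\Delta_{\hat\theta_n}\|+r_n^2 .
$$

So $\|\Delta_{\hat\theta_n}\|\lesssim r_n$, and Lemma 3(i) gives $|\hat\beta_n-\beta_0|\lesssim r_n$. ∎

### A.4 Proof of Theorem 2

We apply Lemma 1 to finitely many families, so all bounds below hold on one event of probability tending to one. Let $\Delta$ and $E$ be the quantities of Lemma 3 at $\theta=\hat\theta_n$. By Theorem 1, $\|\Delta\|\lesssim r_n$.

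**Step 1: Orthogonality.** Smooth functions vanishing at $t_0$ are dense in $L_2[0,\tau]$, the operator $T_0$ is bounded, and $\|w(\mu_0)\|^2\le\int_0^{\bar\mu}w^2$. The orthogonality in (C8) therefore extends to all square integrable $v$ and $w$. In particular $\langle\mathbf A^*,T_0z^T\rangle=A$, and so $\langle\mathbf A^*,T_0E\rangle=A(\hat\beta_n-\beta_0)$. As $\mathbf A^*$ is bounded, Lemma 3(ii) gives

$$
\langle\mathbf A^*,\Delta\rangle=A(\hat\beta_n-\beta_0)+O(r_n^{3/2}).\tag{14}
$$

**Step 2: Two directional derivatives.** Let $a_\theta$ be a regular family, let $a=a_{\hat\theta_n}$, and let $a_0$ be a fixed bounded function. Apply Lemma 1 with $f_\theta=a_\theta-a_0$ and $h_\theta=a_0-a_\theta e^{\Delta_\theta}$. At $\theta=\hat\theta_n$, we have $\|f_\theta\|+\|h_\theta\|\lesssim\|a-a_0\|+r_n$ and

$$
\langle f_\theta+h_\theta,1\rangle=-\langle a,e^\Delta-1\rangle=-\langle a_0,\Delta\rangle+O(r_n\|a-a_0\|+r_n^2).
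$$

Therefore

$$
P_n\int_0^Ca\,(dN-d\mu_{\hat\theta_n})
=P_n\int_0^Ca_0\,(dN-d\mu_0)-\langle a_0,\Delta\rangle+O(r_n\|a-a_0\|+r_n^2).\tag{15}
$$

First take $a_\theta=\psi'_\theta[\theta_n-\theta]$ and $a_0=0$. By (7), the spline approximation, and the Lipschitz bound on $g_n-\hat g_n$,

$$
a=T_{\hat\theta_n}\{-E+O(r_n+|\mu_{\hat\theta_n}-\mu_0|)\}.
$$

So $\|a\|\lesssim r_n$ by Lemma 3(i), and (15) gives

$$
\ell_n'(\hat\theta_n)[\theta_n-\hat\theta_n]=O(r_n^2).\tag{16}
$$

Next take $a_\theta=\psi'_\theta[k_n]$ and $a_0=A_l^*$. Lemma 3(iii) and (10) give $\|a-a_0\|\lesssim r_n^{1/2}+s_n$. By (14) and (15),

$$
\ell_n'(\hat\theta_n)[k_n]=\big\{P_n\Xi^*-A(\hat\beta_n-\beta_0)\big\}_l+O(r_n^{3/2}+r_ns_n).\tag{17}
$$

**Step 3: Optimality.** The constraints on $\gamma$ and $g$ are convex. For large $n$, both $\hat\beta_n$ and $\beta_0\pm\varepsilon_ne_l$ lie in a ball around $\beta_0$ contained in $\mathcal B$. By (11), the segments from $\hat\theta_n$ to $\theta_n\pm\varepsilon_nk_n$ thus lie in $\Theta_n$. Since $\hat\theta_n$ is a maximizer,

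$$
\ell_n'(\hat\theta_n)[\theta_n-\hat\theta_n]\pm\varepsilon_n\,\ell_n'(\hat\theta_n)[k_n]\le0 .
$$

With (16), this gives $|\ell_n'(\hat\theta_n)[k_n]|\lesssim r_n^2/\varepsilon_n$. Inserting this in (17) for each $l$, we obtain

$$
\big|A(\hat\beta_n-\beta_0)-P_n\Xi^*\big|\lesssim r_n^{3/2}+r_ns_n+r_n^2/\varepsilon_n .\tag{18}
$$

**Step 4: The exponents.** The right side of (18) is $o(n^{-1/2})$ if

$$
\rho>\tfrac13,\qquad \rho+2\nu_i>\tfrac12,\qquad 2\rho-(p_i-2)\nu_i>\tfrac12\qquad(i=1,2).\tag{19}
$$

By (8), we have $p_i\nu_i<1/2$ and $\nu_1<2\nu_2$, and each of

$$
(p_1+2)\nu_1,\qquad p_1\nu_1+\nu_2,\qquad (p_2+1)\nu_2,\qquad (p_2-1)\nu_2+2\nu_1
$$

exceeds $1/2$. The last of these forces $\nu_2<2\nu_1$. Averaging the last two gives $p_2\nu_2+\nu_1>1/2$. It follows that $\rho>1/2-\nu_2>1/3$, and that either $\rho>1/2-\nu_1$ or $\rho=p_1\nu_1$.

If $\rho>1/2-\nu_i$, the second inequality in (19) is immediate, and $2\rho-(p_i-2)\nu_i>1-p_i\nu_i>1/2$. In the remaining case, $i=1$ and $\rho=p_1\nu_1$, both left sides equal $(p_1+2)\nu_1>1/2$. This proves (19).

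The asserted expansion now follows from (18) and (C9). By (2), $P\Xi^*=0$, and $|\Xi^*|\lesssim1+N(\tau)$ is square integrable. The central limit theorem gives the limit law.

**Step 5: Efficiency.** For an NHPP, the covariance of $\int_0^Cf\,(dN-d\mu_0)$ and $\int_0^Ch\,(dN-d\mu_0)$ is $\langle f,h\rangle$. Hence $B=A$, and by Step 1, $\Xi^*$ is orthogonal to all scores for $\gamma$ and $g$. It has mean zero given $(X,C)$, so it is also orthogonal to the scores for the law of $(X,C)$. Finally, it differs from the score for $\beta$ by an element of the closed nuisance tangent space. Thus $\Xi^*$ is the efficient score and $A$ is the efficient information. ∎

### A.5 Unboundedness without Restrictions on the Sieve

This remark justifies a statement in Section 3.1 and is not used above. Fix $\beta$, $\gamma$ and one observed event $(t,x)$. Let $\varphi\ge0$ be a B-spline supported inside $(0,\bar\mu)$, and pick $u$ with $\varphi(u)>0$. Put $g=s\varphi+c_s$, with the constant $c_s$ determined by

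$$
\int_0^ue^{-g}=e^{x_1+z^T\beta}\int_0^te^\gamma .
$$

Then $\mu_\theta(t,x)=u$. As $s\to\infty$, $c_s$ converges because $\varphi$ vanishes near zero. All fitted means stay bounded and all log-rates stay bounded below, while $\psi_\theta(t,x)\to\infty$. Hence $\ell_n(\theta)\to\infty$.

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 10, 1100–1120.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Chen, X. (2007). Large sample sieve estimation of semi-nonparametric models. *Handbook of Econometrics* 6B, Chapter 76.

Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. *Annals of Statistics* 39, 3032–3061.

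Lee, A., Stoltenberg, E. A. and Mykland, P. A. (2025). Semiparametrics via parametrics and contiguity. arXiv:2501.09483.

Lin, D. Y., Wei, L. J., Yang, I. and Ying, Z. (2000). Semiparametric regression for the mean and rate functions of recurrent events. *Journal of the Royal Statistical Society, Series B* 62, 711–730.

Lin, D. Y., Wei, L. J. and Ying, Z. (1998). Accelerated failure time models for counting processes. *Biometrika* 85, 605–618.

Meng, B., Tang, W., Xu, G. and Zhu, J. (2025). Recurrent event analysis with ordinary differential equations. arXiv:2507.20396.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd edition. Cambridge University Press.

Shen, X. (1997). On methods of sieves and penalization. *Annals of Statistics* 25, 2555–2591.

Shen, X. and Wong, W. H. (1994). Convergence rate of sieve estimates. *Annals of Statistics* 22, 580–615.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics* 13, 689–705.

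Tang, W., He, K., Xu, G. and Zhu, J. (2023). Survival analysis via ordinary differential equations. *Journal of the American Statistical Association* 118, 2406–2421.

Wellner, J. A. and Zhang, Y. (2007). Two likelihood-based semiparametric estimation methods for panel count data with covariates. *Annals of Statistics* 35, 2106–2142.

Zeng, D. and Lin, D. Y. (2006). Efficient estimation of semiparametric transformation models for counting processes. *Biometrika* 93, 627–640.
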